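# Wasserstein Saddle-Free Newton without a Spectral Gap: Convergence of Order Two and Optimal Particle Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a minimizer with a density, the Wasserstein Hessian of a smooth mean-field objective is compact. Facing this obstruction, Lascu and Suzuki obtained local rates for their Wasserstein Saddle-Free Newton method (WSFN) only after linearization, and these rates are polynomial when the spectrum accumulates at zero. We prove that compactness does not prevent Newton-type convergence. Our setting is a closed manifold and a possibly nonconvex objective whose second variation is elliptic at a smooth positive minimizer. When the regularization equals the gradient norm, the nonlinear WSFN iterates converge locally with every order below two, and reach accuracy $\varepsilon$ in $(1+o(1))\log_2\log(1/\varepsilon)$ steps. For fixed regularization and sufficiently smooth data, the linearized source condition rate holds for the nonlinear iterates and is sharp. For two-layer teacher–student networks, a finite continuation in the labels makes the fast convergence global. With $N$ neurons initialized on a grid or a spherical design, WSFN then needs only $(1+o(1))\log_2\log N$ steps to come within a constant factor of the best error of any network of that width.

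## 1. Introduction

Let $\Omega$ be a closed connected Riemannian manifold of dimension $d$, such as a torus or a sphere. This paper asks how fast a second-order transport method can solve
$$\min_{\mu\in\mathcal P(\Omega)}F(\mu)$$
when the minimizer $\mu^*$ has a density. Errors are measured in the Wasserstein distance $W_2$.

### 1.1. Local convergence on Wasserstein space

Kernel discrepancies and losses of wide networks respond weakly to rapid oscillations of $\mu$. Their Wasserstein Hessian at $\mu^*$ therefore has eigenvalues accumulating at zero, and even local convergence is delicate.

Chizat, Colombo, Colombo and Fernández-Real [6] proved local polynomial rates for the gradient flow of Riesz discrepancies on the torus. They did the same for a Wasserstein–Fisher–Rao flow of ReLU networks with uniform inputs. Lin and Rigollet [12] obtain $o(1/t)$ energy decay for spectrally nonnegative interaction energies. These results concern quadratic energies and first-order dynamics in continuous time.

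### 1.2. From linearized rates to Newton rates

Newton flows on measures were proposed in [20]. Sobolev descent [15] preconditions the minimization of kernel discrepancies, and [18] analyzes Newton's method for networks in an overparameterized limit.

Building on [7, 21], Lascu and Suzuki [11] introduced WSFN. It moves mass along $-(\mathrm H_\mu^2+\beta)^{-1/2}g_\mu$, where $g_\mu$ and $\mathrm H_\mu$ are the Wasserstein gradient and Hessian. They show that the linearized iteration decays like $n^{-\gamma}$ under a source condition of exponent $\gamma$ [11, Theorem 4.9]. They obtain quadratic convergence only for Newton's method projected onto a finite-dimensional spectral subspace. Nonlinear rates under verifiable conditions are left open [11, Remark 4.10], as are guarantees for particles. Particle approximation of the first-order method of [21] is studied in [9].

> *Can the full nonlinear iteration converge at a Newton rate when the Hessian is compact, and does this speed survive with finitely many particles?*

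We answer both parts affirmatively for objectives whose second variation smooths by a finite number of derivatives.

### 1.3. Technical challenges

Near $\mu^*$ the Hessian is indefinite and has zero in its essential spectrum (Remark 4.2). Moreover, the error after one step is quadratic only at the price of derivatives. We handle this loss by interpolation, as in the Nash–Moser method [14]. No smoothing operator has to be inserted. The powers of the limiting Hessian generate the Sobolev scale, as in regularization theory [8, 16], and the WSFN preconditioner supplies the required control. Linking the regularization to the residual is a familiar device in finite dimensions [13, 22].

For fixed $\beta$, the remainders accumulate over polynomially many steps. A combination of decay and energy estimates in the style of [10] misses the sharp rate by one derivative. We recover that derivative by splitting the initial error in frequency, an idea that goes back to [3].

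For particles we compare consistency and stability, as for vortex methods [2]. A direct stability bound loses a factor $\beta^{-1/2}$ at each step. We avoid this loss by letting the preconditioner cancel the Hessian in the linearized particle error.

### 1.4. Contributions

- **Convergence of order two.** With $\beta$ equal to the gradient norm, WSFN converges locally in $W_2$ with every order below two (Theorem 4.3). The hypothesis on $F$ holds for Sobolev kernel discrepancies, and for ReLU-type networks with nonconvex losses and nonuniform inputs.
- **Sharp nonlinear rate transfer.** For fixed $\beta$ and all sufficiently large source exponents $\gamma$, the nonlinear iterates have worst-case error of exact order $n^{-\gamma}$ (Theorem 4.4).
- **Global convergence and optimal particle accuracy.** For teacher–student networks, continuation removes the locality assumption (Corollary 4.5). The $N$-particle method attains the optimal order of error in $(1+o(1))\log_2\log N$ steps (Theorem 4.6).

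## 2. Wasserstein geometry in Sobolev scales

### 2.1. Notation

The volume measure is normalized to mass one, and measures are identified with their densities. We write $\mathcal H^t$ for the $L^2$-Sobolev spaces of functions or tensor fields, with norm $\|f\|_t=\|(1-\Delta)^{t/2}f\|_{L^2}$. The mean-zero functions form $\mathcal H^t_0$. Constants in $\lesssim$ and $\asymp$ may depend on the problem and on the Sobolev indices.

We use Sobolev embedding, interpolation, and the product estimate
$$\|ff'\|_t\lesssim\|f\|_\infty\|f'\|_t+\|f\|_t\|f'\|_\infty\qquad(t\ge0).$$
We also use the Moser composition estimate and the Kato–Ponce commutator estimate [19]. If $s>d/2$, multiplication by an element of $\mathcal H^s$ is bounded on $\mathcal H^t$ for $|t|\le s$. For densities bounded above and below, one has the standard comparison (see e.g. [17])
$$W_2(\rho,\rho')\asymp\|\rho-\rho'\|_{-1}.\tag{1}$$

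### 2.2. Gradient and Hessian

Let $\mu^*$ have density $\rho^*$, and let $\mu$ have density $\rho=\rho^*+e$. Denote by $V_e$ and $G_e$ the first and second derivatives of $e\mapsto F(\rho^*+e)$ in the $L^2$ pairing. Thus $V_e$ is a mean-zero function, and $G_e$ is a symmetric operator on mean-zero functions. The Wasserstein gradient and Hessian are
$$g_\mu=\nabla V_e,\qquad \mathrm H_\mu u=(\nabla^2V_e)u+\mathrm K_\mu u,\qquad \mathrm K_\mu u=-\nabla G_e\operatorname{div}(\rho u).$$
The operator $\mathrm H_\mu$ is symmetric on the space $L^2_\mu$ of vector fields.

## 3. Adaptive Wasserstein Saddle-Free Newton

### 3.1. The update

Put $P_\beta(\kappa)=(\kappa^2+\beta)^{-1/2}$ and $S_\beta(\kappa)=\kappa P_\beta(\kappa)$. Write $\exp v$ for the map $x\mapsto\exp_xv(x)$. The WSFN iteration is
$$\mu^{n+1}=(\exp v_n)_\#\mu^n,\qquad v_n=-\tau P_{\beta_n}(\mathrm H_{\mu^n})g_{\mu^n}.\tag{2}$$
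On a flat space $\exp v=\mathrm{Id}+v$, and (2) is the update of [11]. *Adaptive WSFN* is the choice
$$\tau=1,\qquad\beta_n=\|g_{\mu^n}\|_{L^2_{\mu^n}},$$
with $v_n=0$ if $\beta_n=0$. We write $e_n=\rho^n-\rho^*$.

### 3.2. Particles

For $X\in\Omega^N$, let $\mu_X=N^{-1}\sum_i\delta_{X_i}$. Give $\Omega^N$ the metric $\|u\|_N^2=N^{-1}\sum_i|u_i|^2$. Let $g^N$ and $\mathrm H^N$ be the Riemannian gradient and Hessian of $X\mapsto F(\mu_X)$. The adaptive particle step is
$$X^+=\exp_X\big(-P_{\beta^N}(\mathrm H^N)g^N\big),\qquad\beta^N=\|g^N\|_N.\tag{3}$$
It uses only derivatives of the $N$-particle objective.

## 4. Theoretical guarantees

### 4.1. Elliptic minimizers

**Assumption 4.1 (Elliptic minimizer).** The density $\rho^*$ is smooth and positive. There are $a\ge2$, $k_0>d/2$, and a ball around $0$ in $\mathcal H_0^{k_0}$ on which $e\mapsto F(\rho^*+e)$ is $C^2$ and the following hold.

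1. $V_0=0$. The operator $G:=G_0$ is nonnegative and is an isomorphism $\mathcal H_0^t\to\mathcal H_0^{t+2a}$ for every $t\in\mathbb R$.
2. For every $t\ge k_0$,
$$\|(G_e-G)f\|_{t+2a}\le C_t\big(\|e\|_{k_0}\|f\|_t+\|e\|_t\|f\|_{k_0}\big).$$

Throughout, $k>\max\{k_0+1,\,d/2+2\}$ is a fixed integer, $\mathrm K:=\mathrm H_{\mu^*}$, and
$$m:=2a-2\ge2.$$
The operator $\mathrm K$ gains $m$ derivatives. It is compact and has infinite rank.

Our main example is the **teacher–student objective**
$$F(\mu)=\int_\Omega L\big(A\mu(z),A\mu^*(z)\big)\,\chi(z)\,dz,\qquad A\mu(z)=\int_\Omega\phi(z,x)\,d\mu(x),\tag{4}$$
under the following conditions:

- The teacher density $\rho^*$ and the input density $\chi$ are smooth and positive.
- The loss $L\ge0$ is smooth, with $L(t,t)=0$ and $\partial_1^2L(t,t)>0$. It need not be convex.
- The kernel $\phi$ is symmetric, and for some $a\ge2$ the map $A:\mathcal H^t\to\mathcal H^{t+a}$ is an isomorphism for all $t$.

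Appendix A verifies Assumption 4.1 for (4) and lists admissible kernels, including ReLU.

**Remark 4.2 (Why classical Newton theory does not apply).** For small $e\ne0$, the function $V_e$ is nonconstant by (7) below, so $\Delta V_e$ takes both signs. The least eigenvalue of $\nabla^2V_e$ is negative somewhere and nonnegative at a minimum of $V_e$. Hence it vanishes somewhere. Since $\mathrm K_\mu$ is compact, $\mathrm H_\mu$ is indefinite and has zero in its essential spectrum.

We also cannot use the Lipschitz condition of [11, Assumption 4.5]. Applied to self-couplings of $\mu$ that exchange an arbitrarily small mass, it forces $\nabla^2V_e$ to be constant in space. On a flat torus, this would force $g_\mu=0$.

### 4.2. Convergence of order two

**Theorem 4.3 (Newton rate without a spectral gap).** *Let Assumption 4.1 hold, and run adaptive WSFN.*

*(a) For every $\eta\in(0,\frac14]$ there are $s>0$ and $r\in(0,1)$ such that, if $W_2(\mu^0,\mu^*)(1+\|e_0\|_s)\le r$, then for all $n\ge0$,*
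$$W_2(\mu^{n+1},\mu^*)\le W_2(\mu^n,\mu^*)^{2-\eta}.\tag{5}$$

*(b) Suppose that $\rho^0$ is smooth and satisfies the condition in (a) for $\eta=\frac14$. Then $\rho^n\to\rho^*$ in $C^\infty$. For every $\eta>0$, inequality (5) holds for all large $n$. In particular, $W_2(\mu^n,\mu^*)\le\varepsilon$ after at most $(1+o(1))\log_2\log(1/\varepsilon)$ steps.*

**Proof overview.** Up to a quadratic error, the gradient at a smooth density lies in the range of $\mathrm H_\mu^2$. Since $1-S_\beta(\kappa)=O(\beta/\kappa^2)$ for $\kappa>0$, regularization creates a relative bias of order $\beta$. Stability against the indefinite part of the Hessian only requires $\sqrt\beta\gg\|e\|$. This leaves the window $\|e\|^2\ll\beta\lesssim\|e\|$, and the gradient norm lies in it. A high Sobolev norm grows by at most $C\beta^{-1/2}$ per step. This exponent does not depend on the norm, so interpolation closes the argument.

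### 4.3. Nonlinear rates for fixed regularization

**Theorem 4.4 (Sharp rate transfer).** *Let Assumption 4.1 hold. Fix $\tau\in(0,1]$, $\beta_n\equiv\beta>0$ and $s\ge2k+4m+4$, and put $\gamma=(s+1)/m$. There are $r,C>0$ such that $\|e_0\|_s\le r$ implies*
$$W_2(\mu^n,\mu^*)\le C\,n^{-\gamma}\|e_0\|_s\qquad(n\ge1).$$
*Conversely, for each $n\ge1$ there is a smooth $e_0$ with $\|e_0\|_s=r$ and $W_2(\mu^n,\mu^*)\ge C^{-1}r\,n^{-\gamma}$.*

**Spectral interpretation.** If $\mu^0=(\exp\mathrm K^\gamma\psi)_\#\mu^*$ with $\|\psi\|_0$ small, then $\|e_0\|_s\lesssim\|\psi\|_0$ by Lemmas B.1 and B.3. The source condition thus yields the rate $n^{-\gamma}$ of [11] for the nonlinear iteration, with no hypothesis on the remainder. For Riesz gradient flows on the torus, the same exponent appears in [6, Theorem 1.4] under weaker regularity.

On the same small Sobolev ball, fixed regularization needs $\Theta(\varepsilon^{-1/\gamma})$ steps in the worst case. Adaptive regularization needs $O(\log\log(1/\varepsilon))$, provided $s$ is large.

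### 4.4. Global convergence and finitely many particles

For the objective (4), let $F_t$ be obtained by replacing the labels $A\mu^*$ with $(1-t)A\mu^0+tA\mu^*$. A *continuation schedule* consists of integers $J,n_1,\dots,n_{J-1}$. It takes $n_j$ adaptive steps on $F_{j/J}$ for $j=1,\dots,J-1$, and all later steps on $F$.

**Corollary 4.5 (Global convergence).** *For the objective (4) and any smooth positive $\rho^0$, there is a continuation schedule for which the conclusions of Theorem 4.3(b) hold.*

We require the initial particles to satisfy
$$\|\mu_{X^0}-\mu^0\|_{-t}\le C_tN^{-t/d}\qquad\text{for all }t>d/2.\tag{6}$$
For uniform $\mu^0$ on the torus, the regular grid satisfies (6) by Poisson summation. On the sphere, designs of degree $\asymp N^{1/d}$ exist [4] and satisfy (6) [5].

**Theorem 4.6 (Optimal particle accuracy).** *Consider (4) with $\phi\in C^2(\Omega\times\Omega)$ and $a>d/2+2$. Let $\rho^0$ be smooth and positive, and assume (6). Run (3) with the schedule constructed in Corollary 4.5, which does not depend on $N$. For all large $N$, there is $n\le(1+o(1))\log_2\log N$ such that*
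$$\|A\mu_{X^n}-A\mu^*\|_{L^2}\le CN^{-a/d},\qquad F(\mu_{X^n})\le CN^{-2a/d}.$$
*Conversely, every signed measure $\nu$ with at most $N$ atoms satisfies $\|A\nu-A\mu^*\|_{L^2}\ge C^{-1}N^{-a/d}$.*

The trained network has equal output weights. Its error is within a constant factor of that of the best $N$-neuron network with arbitrary real output weights.

## 5. Conclusion

Ellipticity of the second variation can replace a spectral gap in the local theory of WSFN. It gives convergence of order two, sharp nonlinear rates for fixed regularization, and optimal particle accuracy.

The results have several limits. The domain is compact, the minimizer is smooth and positive, and the constants and the continuation schedule are not explicit. Theorem 4.4 does not cover small source exponents. Theorem 4.6 counts exact steps on the population loss from a structured initialization.

Some lower bound on $G$ is necessary for Theorem 4.3(a). Take a quadratic objective with a $C^\infty$ kernel, and let $e_0$ be a Laplace eigenfunction of frequency $\Lambda$ and polynomially small size. The first step has length at most $\|g_{\mu^0}\|^{1/2}$, which decays faster than every power of $\Lambda$. Hence (5) fails for large $\Lambda$.

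## Appendix A. Examples of elliptic minimizers

For (4), put $\Psi(z,t)=\chi(z)L(t,A\mu^*(z))$, and let primes denote derivatives in $t$. Up to additive constants, the variations at a measure $\mu$ are
$$V_\mu=A\,\Psi'(\cdot,A\mu),\qquad G_\mu f=A(\Gamma_\mu Af),\qquad\Gamma_\mu:=\Psi''(\cdot,A\mu).$$

**Proposition A.1.** *The objective (4) satisfies Assumption 4.1 for any $k_0>d/2$.*

*Proof.* We have $V_{\mu^*}=0$, and $\Gamma_{\mu^*}$ is smooth and positive. Hence $\tilde G=A\Gamma_{\mu^*}A$ is a positive definite isomorphism $\mathcal H^t\to\mathcal H^{t+2a}$. Since $\langle1,\tilde G^{-1}1\rangle>0$, for every $f$ there is a unique constant $b$ such that $\tilde G^{-1}(f+b)$ has mean zero. This proves condition 1.

The Moser estimate gives $\|\Gamma_\mu-\Gamma_{\mu^*}\|_{t+a}\lesssim\|Ae\|_{t+a}\lesssim\|e\|_t$ for $t\ge k_0$. Condition 2 follows from the product estimate for $(\Gamma_\mu-\Gamma_{\mu^*})Af$. ∎

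**Example A.2 (Sobolev discrepancies).** Take $A=(1-\Delta)^{-a/2}$, $\chi=1$ and the square loss. Then $F=\|\mu-\mu^*\|_{-a}^2$ is the squared Matérn MMD. Theorem 4.6 applies if $a>d+2$.

**Example A.3 (Networks).** Take $\phi(z,x)=(z\cdot x)_+^b$ on $\mathbb S^d$, with $b\ge1$. By the Funk–Hecke formula (compare [1] for integer $b$), $A$ acts on harmonics of degree $l$ as a fixed multiple of
$$\Big[\Gamma\big(1+\tfrac{b-l}2\big)\,\Gamma\big(\tfrac{b+l+d+1}2\big)\Big]^{-1},$$
where $\Gamma$ is Euler's function. For noninteger $b$, these numbers have modulus $\asymp(1+l)^{-a}$ with $a=b+(d+1)/2$, by the reflection formula.

For odd integer $b$, the same holds for even $l$. This covers antipodally symmetric networks, with $\Omega=\mathbb{RP}^d$ and $\phi=\frac12|z\cdot x|^b$. The case $b=1$ is ReLU. Theorem 4.6 applies to both families when $b>2$.

## Appendix B. Auxiliary results

Assumption 4.1 is in force, and $\|e\|_k\le c$ for a small $c>0$ that does not depend on higher Sobolev indices.

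Condition 2 at $t=k_0$, symmetry, duality and interpolation give
$$\|(G_e-G)f\|_{t+2a}\lesssim\|e\|_{k_0}\|f\|_t\qquad(-k_0-2a\le t\le k_0).$$
Since $V_e=\int_0^1G_{\theta e}e\,d\theta$, it follows that for $t\ge-2a$,
$$\|V_e-Ge\|_{t+2a}\lesssim\|e\|_k\|e\|_t,\qquad\|V_e\|_{t+2a}\lesssim\|e\|_t,\qquad\|g_\mu\|_0\asymp\|e\|_{-m-1}.\tag{7}$$

### B.1. The limiting Hessian

Put $Du=-\operatorname{div}(\rho^*u)$ and $w_e=\nabla(D\nabla)^{-1}e$. By elliptic regularity,
$$Dw_e=e,\qquad\|w_e\|_{t+1}\asymp\|e\|_t,\qquad\mathrm K=\nabla GD,\qquad\mathrm Kw_e=\nabla Ge.$$
Let $\mathcal G^t$ be the space of gradient fields in $\mathcal H^t$.

**Lemma B.1.** *For $t\ge0$, the map $\mathrm K^{t/m}:\mathcal G^0\to\mathcal G^t$ is an isomorphism. For every bounded Borel function $\varphi$ on $[0,\infty)$,*
$$\|\varphi(\mathrm K)u\|_t\le C_t\sup|\varphi|\;\|u\|_t.$$

*Proof.* The projection $\Pi u=w_{Du}$ onto gradient fields is orthogonal in $L^2_{\mu^*}$ and bounded on each $\mathcal H^t$. Hence the spaces $\mathcal G^t$ form an interpolation scale.

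The nonnegative self-adjoint operator $\mathrm K$ vanishes on $\ker\Pi$. On $\mathcal G^t$ it is the composition of the isomorphisms
$$\mathcal G^t\xrightarrow{D}\mathcal H_0^{t-1}\xrightarrow{G}\mathcal H_0^{t+m+1}\xrightarrow{\nabla}\mathcal G^{t+m}.$$
This proves the first claim for $t\in m\mathbb N$, and complex interpolation gives the other values of $t$. The second claim follows from
$$\varphi(\mathrm K)=\varphi(0)(I-\Pi)+\mathrm K^{t/m}\varphi(\mathrm K)\mathrm K^{-t/m}\Pi.\qquad∎$$

### B.2. The preconditioned gradient

The perturbation $E=\mathrm H_\mu-\mathrm K$ is
$$Eu=(\nabla^2V_e)u-\nabla(G_e-G)\operatorname{div}(\rho u)-\nabla G\operatorname{div}(eu).$$
Apply (7), condition 2 and the product estimate to these three terms, using $2a\ge4$ and $k\ge k_0+1$. This gives
$$\|Eu\|_0\lesssim\|e\|_k\|u\|_0,\qquad\|Eu\|_t\lesssim\|e\|_k\|u\|_t+\|e\|_{t-2}\|u\|_k\quad(t\ge k).\tag{8}$$

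As in [11], we represent the preconditioner by resolvents. For a real self-adjoint operator $\mathrm H$ and a real vector $g$,
$$P_\beta(\mathrm H)g=\frac2\pi\int_0^\infty\frac1y\operatorname{Im}(\mathrm H-iy)^{-1}g\;dq,\qquad y=\sqrt{\beta+q^2}.\tag{9}$$
Note that $\int_0^\infty y^{-2}dq=\frac\pi2\beta^{-1/2}$ and $\int_0^\infty y^{-3}dq=\beta^{-1}$.

**Lemma B.2.** *Let $s\ge k$ and $e\in\mathcal H_0^s$. Put $u_y=(\mathrm H_\mu-iy)^{-1}g_\mu$ for $y>0$.*

*(a) The norm $\|u_y\|_{s+2}$ is locally bounded in $y>0$. If $y\ge C_s\|e\|_k$, then $\|u_y\|_{s+2}\lesssim\|e\|_s/y$.*

*(b) For every $\beta>0$, $P_\beta(\mathrm H_\mu)g_\mu\in\mathcal H^{s+2}$. If $\sqrt\beta\ge C_s\|e\|_k$, then*
$$\|P_\beta(\mathrm H_\mu)g_\mu-S_\beta(\mathrm K)w_e\|_{s+2}\lesssim(\beta^{-1/2}+\beta^{-1})\|e\|_k\|e\|_s.$$

*Proof.* We have $\|u_y\|_0\lesssim\|g_\mu\|_0/y$ and
$$u_y=(\nabla^2V_e-iy)^{-1}(g_\mu-\mathrm K_\mu u_y).$$
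The inverse matrix field and $g_\mu$ belong to $\mathcal H^{s+2}$. The operator $\mathrm K_\mu$ maps $\mathcal H^t$ to $\mathcal H^{t+2}$ for $0\le t\le s$. Iterating the identity therefore gives the local bound in (a).

Next, $u_y=(\mathrm K-iy)^{-1}(g_\mu-Eu_y)$. By Lemma B.1 and (8), for $t=k$ and $t=s+2$,
$$\|u_y\|_t\lesssim y^{-1}\big(\|g_\mu\|_t+\|e\|_k\|u_y\|_t+\|e\|_{t-2}\|u_y\|_k\big).$$
If $y\ge C_s\|e\|_k$, absorption gives first $\|u_y\|_k\lesssim\|e\|_k/y$ and then $\|u_y\|_{s+2}\lesssim\|e\|_s/y$. This proves (a), and shows that (9) converges in $\mathcal H^{s+2}$.

For such $y$, (7) and (8) bound
$$u_y-(\mathrm K-iy)^{-1}\mathrm Kw_e=(\mathrm K-iy)^{-1}(g_\mu-\mathrm Kw_e-Eu_y)$$
in $\mathcal H^{s+2}$ by $C(y^{-1}+y^{-2})\|e\|_k\|e\|_s$. Inserting this in (9) proves (b). ∎

### B.3. Transport estimates

**Lemma B.3.** *Let $t\ge k$, $\|v\|_{k+1}\le c$ and $\iota\in\{0,1\}$. Put $f^+=(\exp v)_\#(\iota\rho^*+f)-\iota\rho^*$. Then*
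$$\|f^+\|_t\le(1+C\|v\|_{k+1})\|f\|_t+C\|v\|_{t+1}(\iota+\|f\|_k).\tag{10}$$
*If $\iota=1$ and $\|f\|_k\le1$, then also*
$$\|f^+-f-Dv\|_{t-1}\lesssim(\|f\|_k+\|v\|_{k+1})(\|f\|_t+\|v\|_{t+1}).\tag{11}$$

*Proof.* By approximation, we may take $f$ and $v$ smooth. For $\theta\in[0,1]$, the maps $T_\theta=\exp(\theta v)$ are diffeomorphisms. Their velocity $u_\theta=\dot T_\theta\circ T_\theta^{-1}$ satisfies $\|u_\theta\|_{C^1}\lesssim\|v\|_{C^1}$. Define $f_\theta$ as $f^+$, with $T_\theta$ in place of $\exp v$. Since the trajectories are geodesics,
$$\partial_\theta u_\theta+\nabla_{u_\theta}u_\theta=0,\qquad\partial_\theta f_\theta+\operatorname{div}(f_\theta u_\theta)=\iota Du_\theta.$$
The Kato–Ponce estimate gives the usual energy inequalities
$$\tfrac d{d\theta}\|u_\theta\|_{t+1}\lesssim\|u_\theta\|_{C^1}\|u_\theta\|_{t+1},\qquad\tfrac d{d\theta}\|f_\theta\|_t\lesssim\|u_\theta\|_{C^1}\|f_\theta\|_t+\|u_\theta\|_{t+1}(\iota+\|f_\theta\|_{C^1}).$$
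Apply Gronwall's lemma, first with $t=k$ and then in general. It yields $\|u_\theta\|_{t+1}\lesssim\|v\|_{t+1}$, and the bound (10) for every $f_\theta$.

For (11), write
$$f^+-f-Dv=\int_0^1\big[D(u_\theta-v)-\operatorname{div}(f_\theta u_\theta)\big]\,d\theta,\qquad u_\theta-v=-\int_0^\theta\nabla_{u_{\theta'}}u_{\theta'}\,d\theta',$$
and use the product estimate. ∎

## Appendix C. Proofs of main results

**Proof roadmap.** Proposition C.1 gives a quadratic bound in a weak norm and a growth bound in a strong norm. Interpolating between them proves Theorem 4.3. Theorem 4.4 uses only Appendix B. Theorem 4.6 compares the particles with the smooth trajectory of Corollary 4.5.

### C.1. One Newton step

Put $\ell=k+m$.

**Proposition C.1.** *Let $s\ge\ell$ and $C_s\|e\|_\ell^2\le\beta\le1$, with $C_s$ sufficiently large. The error $e^+$ after one step of (2) with $\tau=1$ satisfies*
$$\|e^+\|_{-\ell}\lesssim(\beta+\|e\|_\ell)\|e\|_\ell,\qquad\|e^+\|_s+\|v\|_{s+1}\lesssim\beta^{-1/2}\|e\|_s.$$

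*Proof.* Write $\mathrm H,g,w$ for $\mathrm H_\mu,g_\mu,w_e$, and put $\delta=\|e\|_\ell$. For $t\in\{k,s\}$, Lemmas B.1 and B.2 give
$$\|v\|_{t+1}\lesssim(1+\delta/\beta)\|e\|_t\lesssim\beta^{-1/2}\|e\|_t.$$
In particular $\|v\|_{k+1}\le c$, so (10) gives the second claim.

For the first claim, Lemma B.1 gives $w=\mathrm K\psi$ with $\|\psi\|_0\lesssim\delta$. By (7) and (8),
$$g=\mathrm H^2\psi+R,\qquad R=(g-\mathrm Kw)+(\mathrm K^2-\mathrm H^2)\psi,\qquad\|R\|_0\lesssim\delta^2.$$
Since $\mathrm K$ is self-adjoint and nonnegative, (8) places the spectrum of $\mathrm H$ in $[-\sqrt\beta,C]$. On this interval,
$$0\le1-S_\beta(\kappa)\le2,\qquad\kappa^2\big(1-S_\beta(\kappa)\big)\le2\beta.$$
The spectral theorem in $L^2_\mu$ now gives
$$\|v\|_0\lesssim\|\psi\|_0+\beta^{-1/2}\|R\|_0\lesssim\delta,\qquad\|g+\mathrm Hv\|_0=\|(I-S_\beta(\mathrm H))g\|_0\lesssim\beta\delta+\delta^2.$$
Observe that
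$$\nabla G(e+Dv)=\mathrm K(w+v)=(\mathrm Kw-g)+(g+\mathrm Hv)-Ev.$$
Since $G$ is an isomorphism, $\|e+Dv\|_{-m-1}\lesssim\beta\delta+\delta^2$.

Finally, for $\varphi\in\mathcal H^\ell\subset C^2$, Taylor's formula along geodesics gives
$$\int\varphi\,(e^+-e-Dv)=\int(\nabla\varphi\cdot v)\,e+O\big(\|\varphi\|_{C^2}\|v\|_0^2\big)=O\big(\|\varphi\|_\ell\,\delta^2\big).$$
Since $\ell\ge m+1$, the first claim follows. ∎

### C.2. Proof of Theorem 4.3

*Part (a).* Choose $s$ such that $\theta:=2\ell/(s+\ell)\le\eta/9$. Put $x_n=\|e_n\|_{-\ell}$. Since $\mathcal H^\ell\subset C^1$, we have $x_n\lesssim W_2(\mu^n,\mu^*)$.

We show by induction that $x_n$ stays below a small constant and that $x_n\|e_n\|_s\le1$. Both hold at $n=0$ if $r$ is small. If $x_n=0$, the iteration is stationary. Otherwise, interpolation and (7) give
$$\|e_n\|_\ell\le x_n^{1-\theta}\|e_n\|_s^\theta\le x_n^{1-2\theta},\qquad x_n\lesssim\beta_n\lesssim x_n^{1-2\theta}.$$
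Thus $\|e_n\|_\ell^2/\beta_n\lesssim x_n^{1-4\theta}$ is small, and Proposition C.1 applies. It yields
$$x_{n+1}\le Cx_n^{2-4\theta}\le x_n^{7/4},\qquad x_{n+1}\|e_{n+1}\|_s\le C_s\,x_n^{1/4}\cdot x_n\|e_n\|_s.\tag{12}$$
This closes the induction. By (1),
$$W_2(\mu^{n+1},\mu^*)\lesssim\|e_{n+1}\|_\ell\le x_{n+1}^{1-2\theta}\lesssim W_2(\mu^n,\mu^*)^{2-8\theta}.$$
Since $8\theta<\eta$, inequality (5) follows inductively for small $r$.

*Part (b).* All iterates are smooth by Lemmas B.2 and B.3. Fix any larger index $s$. Since $\|e_n\|_\ell^2/\beta_n\to0$, Proposition C.1 applies at this index for all large $n$. The second inequality of (12) then holds at this index too, so $x_n\|e_n\|_s\to0$.

Interpolating with $s$ arbitrarily large gives, for every $t$ and every $\eta\in(0,1)$,
$$\|e_n\|_t\le C_{t,\eta}\,x_n^{1-\eta}\lesssim\beta_n^{1-\eta}.\tag{13}$$
Here the constants may depend on $\rho^0$. Thus $e_n\to0$ in $C^\infty$, and for each $\eta$ the iterates eventually satisfy the condition in (a). The step count follows from (5). ∎

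For later use, (13) and Proposition C.1 also give
$$\beta_{n+1}\le\beta_n^{2-o(1)},\qquad\sum_n\|v_n\|_t<\infty\quad\text{for every }t.\tag{14}$$

### C.3. Proof of Theorem 4.4

Constants may now depend on $\tau$ and $\beta$. Put $\langle n\rangle=1+n$ and $\epsilon=\|e_0\|_s$. Define the linearized step $\mathcal Le=D(I-\tau S_\beta(\mathrm K))w_e$.

On the spectrum of $\mathrm K$, we have $0\le1-\tau S_\beta(\kappa)\le e^{-c\kappa}$. Lemma B.1 therefore gives
$$\|\mathcal L^ne\|_{t'}\lesssim\langle n\rangle^{-(t-t')/m}\|e\|_t\qquad(-1\le t'\le t).\tag{15}$$

Write $e_{j+1}=\mathcal Le_j+Q_j$, and note that $S_\beta(\mathrm K)w_e=P_\beta(\mathrm K)\nabla Ge$. While $\|e_j\|_k$ is small, Lemmas B.1–B.3 give, for each fixed $t\in[k,s]$,
$$\|v_j\|_{t+2}\lesssim\|e_j\|_t,\qquad\|Q_j\|_{t-1}\lesssim\|e_j\|_k\|e_j\|_t.\tag{16}$$
They also give $\|v_j\|_{s+1}\lesssim\|e_j\|_{s-m}+\|e_j\|_k\|e_j\|_s$. Hence, by (10),
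$$\|e_{j+1}\|_s\le(1+C\|e_j\|_k)\|e_j\|_s+C\|e_j\|_{s-m}.\tag{17}$$

*Step 1: decay with the loss of one derivative.* This step needs only $s\ge s':=k+1+2m$. Put $p=(s-1-k)/m\ge2$ and
$$B_n=\max_{j\le n}\max\big\{\langle j\rangle^p\|e_j\|_k,\ \langle j\rangle^{-1/m}\|e_j\|_s\big\}.$$
Suppose that $B:=B_{n-1}$ is small. For $j<n$, interpolation gives $\|e_j\|_t\le B\langle j\rangle^{-(s-1-t)/m}$ for $t\in[k,s]$. By (16), for each fixed $t\in[k,s-1]$,
$$\|Q_j\|_t\lesssim B^2\langle j\rangle^{-p+1/m}\langle j\rangle^{-(s-1-t)/m}.\tag{18}$$
The factor $\langle j\rangle^{-p+1/m}$ is summable.

For $i\le n$ and $t\in\{k,s-m\}$, we estimate
$$e_i=\mathcal L^ie_0+\sum_{j<i}\mathcal L^{i-1-j}Q_j$$
in $\mathcal H^t$. For the initial term and for $j<i/2$, use (15) from $\mathcal H^{s-1}$ to $\mathcal H^t$. For $j\ge i/2$, use (15) on $\mathcal H^t$. With (18), this gives
$$\|e_i\|_t\lesssim(\epsilon+B^2)\langle i\rangle^{-(s-1-t)/m}.$$
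In particular, $\|e_i\|_{s-m}\lesssim(\epsilon+B^2)\langle i\rangle^{-1+1/m}$. Summing (17) gives $\|e_i\|_s\lesssim(\epsilon+B^2)\langle i\rangle^{1/m}$.

Thus $B_n\le C(\epsilon+B_{n-1}^2)$. For small $\epsilon$, induction gives $\sup_nB_n\lesssim\epsilon$.

*Step 2: recovery of the derivative.* Now let $s\ge2s'+2$, so that $p\ge4$. By Step 1, it suffices to treat large $n$. Put $J=\lceil n^{1/(2m)}\rceil\le n/2$.

Let $e_0^\flat$ be the projection of $e_0$ onto Laplace eigenvalues at most $J^2$, and let $e_0^\sharp=e_0-e_0^\flat$. Transport both parts by the fields $v_j$ as in Lemma B.3, with $\iota=1$ for $e^\flat$ and $\iota=0$ for $e^\sharp$. Then $e_j=e_j^\flat+e_j^\sharp$, and both parts have mean zero. Step 1 and (16) give
$$\sum_j\|v_j\|_{k+1}\lesssim\epsilon,\qquad\sum_{j<J}\|v_j\|_{s+2}\lesssim\epsilon J^2.$$
Applying (10) with $t=k$, $t=s$ and $t=s+1$ gives, in turn,
$$\|e_j^\sharp\|_k\lesssim\epsilon J^{k-s},\qquad\|e_J^\sharp\|_s\lesssim\epsilon+\epsilon^2J^{2+k-s}\lesssim\epsilon,\qquad\|e_J^\flat\|_{s+1}\lesssim\epsilon J^2\lesssim\epsilon n^{1/m}.$$
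By (15), $\|\mathcal L^{n-J}e_J\|_{-1}\lesssim\epsilon n^{-\gamma}$.

It remains to bound $\sum_{J\le j<n}\mathcal L^{n-1-j}Q_j$ in $\mathcal H^{-1}$. By (15) and (18), the terms with $j<n/2$ contribute at most
$$C\epsilon^2n^{-s/m}\sum_{j\ge J}j^{-3}\lesssim\epsilon^2n^{-\gamma}.$$
By (16), the other terms contribute at most
$$C\sum_{j\ge n/2}\|e_j\|_k^2\lesssim\epsilon^2n^{1-2p}\le\epsilon^2n^{-\gamma}.$$
The upper bound follows from (1).

*Step 3: sharpness.* Fix a large constant $C_0$. By Weyl's law, there is a Laplace eigenvalue $\Lambda^2$ with $C_0n^{1/m}\le\Lambda\le2C_0n^{1/m}$. Let $e_0$ be a corresponding eigenfunction with $\|e_0\|_s=r$. Then $\|e_0\|_{-1}\asymp r\Lambda^{-s-1}$, and
$$\|\mathcal L^ne_0-e_0\|_{-1}\lesssim n\|\mathrm Kw_{e_0}\|_0\lesssim C_0^{-m}\|e_0\|_{-1}.$$
Step 1 at the index $s'$ gives
$$\|e_n-\mathcal L^ne_0\|_{-1}\lesssim\sum_j\|e_j\|_k^2\lesssim\|e_0\|_{s'}^2\lesssim r^2\Lambda^{-s-2}.$$
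For $C_0$ large, it follows that $\|e_n\|_{-1}\ge\frac12\|e_0\|_{-1}\gtrsim rn^{-\gamma}$. We conclude by (1). ∎

### C.4. Proof of Corollary 4.5

The objective $F_t$ has the form (4), with teacher $\rho_t=(1-t)\rho^0+t\rho^*$. These teachers are bounded in $C^\infty$ and uniformly positive. The constants in Proposition A.1, Appendix B and Theorem 4.3(a) are therefore uniform in $t\in[0,1]$.

Hence there are $s$ and $r'>0$ such that Theorem 4.3(b) applies to $F_t$ from every smooth density $\rho$ with $\|\rho-\rho_t\|_s\le r'$. Choose $J\ge2\|\rho^*-\rho^0\|_s/r'$. End stage $j$ at the first iterate within $r'/2$ of $\rho_{j/J}$ in $\mathcal H^s$. That iterate is smooth and lies within $r'$ of $\rho_{(j+1)/J}$. Induction on $j$ completes the proof. ∎

### C.5. Proof of Theorem 4.6

Put $h=N^{-1/d}$. Fix $t_0\in(d/2,a-2)$, and set $\zeta=a-2-t_0>0$ and $\eta=\zeta/(64a)$. Constants below are independent of $N$ and $n$.

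Let $\mu^n,v_n,\beta_n$ describe the measure-valued trajectory of Corollary 4.5. At each step, $F$, $e$ and $w_e$ refer to the current teacher. Put $\omega=\|e\|_{2a+k}$ and $u_y=(\mathrm H_\mu-iy)^{-1}g_\mu$. By (7), (8), (13) and Lemma B.2,
$$\beta\lesssim\omega\lesssim\beta^{1-\eta},\qquad\|V_\mu\|_{C^3}\lesssim\omega,\qquad\|g_\mu-\mathrm H_\mu w_e\|_\infty\lesssim\omega^2,\qquad\|u_y\|_{2a}\lesssim\omega/y\quad(y\ge\sqrt\beta).\tag{19}$$
The finitely many early steps, including the continuation steps, have $\beta>0$. They are covered by enlarging the constants.

Define reference particles by $Y^0=X^0$ and $Y_i^{n+1}=(\exp v_n)(Y_i^n)$. By (14), the composed transport maps and their inverses are bounded in every $C^j$. Composition with these maps is thus uniformly bounded on each $\mathcal H^t$. By (6) and duality, $\nu:=\mu_{Y^n}-\mu^n$ satisfies
$$\|\nu\|_{-t}\lesssim h^t\qquad(t>d/2).\tag{20}$$
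We drop the index $n$ in Steps 1–3, and write $u(Y)=(u(Y_i))_i$.

*Step 1: consistency.* The operator $A$ maps $L^1$ and $\mathcal H^{-\zeta}$ to $C^2$, and maps $\mathcal H^{-\zeta-1}$ to $C^1$. By (20), $\|A\nu\|_0\lesssim h^a$ and $\|A\nu\|_{-\zeta}\lesssim h^{a+\zeta}$. Taylor expansion of $\Psi'$ gives
$$V_{\mu_Y}-V_\mu=A(\Gamma_\mu A\nu)+O_{C^2}(h^{2a})=O_{C^2}(h^{a+\zeta}).\tag{21}$$

The field $f=\nabla A(\Gamma_\mu A\nu)$ satisfies $\|f\|_0\lesssim h^{2a-1}$ and $\|f\|_{t_0}\lesssim h^{2a-1-t_0}$. Since $\mathcal H^{t_0}$ is an algebra,
$$\|f(Y)\|_N^2=\int|f|^2d\mu+\int|f|^2d\nu\lesssim\|f\|_0^2+h^{t_0}\|f\|_{t_0}^2\lesssim h^{3a+\zeta}.$$
Therefore
$$\|\nabla V_{\mu_Y}(Y)-g_\mu(Y)\|_N\lesssim h^{(3a+\zeta)/2}.\tag{22}$$

For a smooth field $u$, put $f_1=-A\operatorname{div}(\mu u)$ and $f_2=-A\operatorname{div}(\nu u)$. Then $\mathrm K_{\mu_Y}u-\mathrm K_\mu u$ is obtained by applying $\nabla A$ to
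$$\Gamma_{\mu_Y}(f_1+f_2)-\Gamma_\mu f_1=\Gamma_\mu f_2+\Psi'''(\cdot,A\mu)f_1A\nu+O\big(|f_1||A\nu|^2+|f_2||A\nu|\big).$$
By (20), the first two terms are $O(h^{a+\zeta}\|u\|_{2a})$ in $\mathcal H^{-\zeta-1}$. Since $\|f_2\|_0\lesssim h^{a-1}\|u\|_{2a}$, the remainder is $O(h^{2a-1}\|u\|_{2a})$ in $L^1$. Hence
$$\|\mathrm K_{\mu_Y}u-\mathrm K_\mu u\|_\infty\lesssim h^{a+\zeta}\|u\|_{2a}.\tag{23}$$

*Step 2: expansion at the actual particles.* Write $X_i=\exp_{Y_i}Z_i$ along minimizing geodesics, and identify the tangent spaces by parallel transport. Put
$$\xi=\|Z\|_N+h^{a+\zeta},$$
and assume that $\xi\le c\beta$ with $c$ small.

With $B_Xu=N^{-1}\sum_j\nabla_x\phi(\cdot,X_j)\cdot u_j$, the particle derivatives are
$$g_i^N=\nabla V_{\mu_X}(X_i),\qquad(\mathrm H^Nu)_i=\nabla^2V_{\mu_X}(X_i)u_i+\nabla A(\Gamma_{\mu_X}B_Xu)(X_i).$$
Since $\phi\in C^2$, the operators $\mathrm H^N$ are uniformly bounded, and in the supremum norm
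$$A(\mu_X-\mu_Y)=B_XZ+O(\xi^2)=O(\xi).\tag{24}$$
Together with (21), this gives $\|V_{\mu_X}-V_\mu\|_{C^2}\lesssim\xi$. Hence $\nabla^2V_{\mu_X}(X_i)=\nabla^2V_\mu(Y_i)+O(\xi+|Z_i|)$.

The interaction blocks $\int\Gamma_{\mu_X}\nabla_x\phi(z,X_i)\otimes\nabla_x\phi(z,X_j)\,dz$ change by $O(\xi+|Z_i|+|Z_j|)$ when $X$ is replaced by $Y$. Combining these facts with (23),
$$\|\mathrm H^N[u(Y)]-(\mathrm H_\mu u)(Y)\|_N\lesssim\xi\|u\|_{2a}.\tag{25}$$

Next, (24) and Taylor expansion of $\Psi'$ give
$$g_i^N=\nabla V_{\mu_Y}(X_i)+\nabla A(\Gamma_{\mu_X}B_XZ)(X_i)+O(\xi^2).$$
Both $\nabla V_{\mu_Y}(X_i)-\nabla V_{\mu_Y}(Y_i)$ and $\nabla^2V_{\mu_X}(X_i)Z_i$ are $O(\omega|Z_i|)$, because $\xi\lesssim\omega$. With (22), we obtain
$$g^N=g_\mu(Y)+\mathrm H^NZ+R,\qquad\|R\|_N\lesssim\omega\xi+h^{(3a+\zeta)/2}.\tag{26}$$
Moreover, (20) with $t=4a$ gives $\big|\|g_\mu(Y)\|_N^2-\beta^2\big|\lesssim h^{4a}$. Hence $|\beta^N-\beta|\lesssim\xi$, and so $\beta^N\asymp\beta$.

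*Step 3: stability.* By (26), the difference $P_{\beta^N}(\mathrm H^N)g^N-(P_\beta(\mathrm H_\mu)g_\mu)(Y)$ is the sum of four terms.

1. The term $S_{\beta^N}(\mathrm H^N)Z$ has norm at most $\xi$.
2. The term $P_{\beta^N}(\mathrm H^N)R$ has norm $O(\beta^{-1/2}\|R\|_N)$.
3. The term $(P_{\beta^N}-P_\beta)(\mathrm H^N)g_\mu(Y)$ is $O(\xi\omega/\beta)$. Indeed, (19) and (25) give $g_\mu(Y)=\mathrm H^N[w_e(Y)]+O(\omega^2)$, and $\|w_e(Y)\|_N\lesssim\omega\lesssim\sqrt\beta$. It remains to use the scalar bounds $|S_{\beta^N}-S_\beta|\lesssim\xi/\beta$ and $|P_{\beta^N}-P_\beta|\lesssim\xi\beta^{-3/2}$.
4. The term $P_\beta(\mathrm H^N)g_\mu(Y)-(P_\beta(\mathrm H_\mu)g_\mu)(Y)$ is $O(\xi\omega/\beta)$. Indeed, (19) and (25) give $(\mathrm H^N-iy)u_y(Y)=g_\mu(Y)+O(\xi\omega/y)$. By self-adjointness, $(\mathrm H^N-iy)^{-1}g_\mu(Y)-u_y(Y)=O(\xi\omega/y^2)$. Now integrate as in (9).

Since $\Omega$ is compact and the fields $v_n$ are uniformly bounded,
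$$\operatorname{dist}\big(\exp_{X_i}v',\exp_{Y_i}v_n(Y_i)\big)\lesssim|Z_i|+|v'-v_n(Y_i)|$$
for every tangent vector $v'$. Consequently, whenever $\xi_n\le c\beta_n$,
$$\xi_{n+1}\le C\beta_n^{-\eta}\xi_n+Ch^{(3a+\zeta)/2}\beta_n^{-1/2}.\tag{27}$$

*Step 4: iteration.* Let $n_N$ be the first index with $\beta_n\le h^{a+\zeta/4}$. For large $N$, it belongs to the final stage. By (14), $n_N\le(1+o(1))\log_2\log N$.

Since $\beta_{j+1}\le\beta_j^{3/2}$ for large $j$, any product of consecutive factors $\beta_j^{-\eta}$ with $j<n_N$ is $O(h^{-3\eta(a+\zeta/4)})$, hence $O(h^{-6a\eta})$. Also, $n_NC^{n_N}$ is at most a power of $\log N$. For $n<n_N$, the last term of (27) is $O(h^{a+3\zeta/8})$.

Starting from $\xi_0=h^{a+\zeta}$, induction on (27) therefore gives
$$\xi_n\le h^{a+3\zeta/8-7a\eta}=o(h^{a+\zeta/4})\qquad(n\le n_N).$$
For $n<n_N$, this bound verifies the condition $\xi_n\le c\beta_n$ needed for the next step. At $n=n_N$, (24), (20) and (19) give
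$$\|A\mu_{X^n}-A\mu^*\|_0\lesssim\xi_n+h^a+\beta_n^{1-\eta}\lesssim h^a.$$
The bound on $F$ follows because $L(t,t')\lesssim|t-t'|^2$ on bounded sets.

*Step 5: optimality.* We use the classical bump function argument. Choose $2N$ disjoint balls of radius $ch$. If $\nu$ has at most $N$ atoms, then at least $N$ of these balls contain none. Let $f\ge0$ be a sum of standard bumps of height one on the empty balls.

Then $\int f\,d\nu=0$ and $\int f\,d\mu^*\gtrsim1$. Also $\|f\|_j\lesssim h^{-j}$ for integers $j\ge0$, so $\|f\|_a\lesssim h^{-a}$ by interpolation. Hence
$$\|A\nu-A\mu^*\|_0\asymp\|\nu-\mu^*\|_{-a}\gtrsim h^a.\qquad∎$$
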